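# Robust Cooperative Control Beyond the Linear-Quadratic Setting: How Many Averages Must the Agents Share?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust linear-quadratic control of a large population, an agent needs only its own state and the population mean. We determine what replaces this fact for nonlinear agents. The agents have states in $\mathbb R^m$, bounded costs and Lipschitz coupling through bounded features. They are driven by an additive adversarial disturbance, nondegenerate individual Gaussian noise and a publicly observed common noise. The goal is to come within a fixed accuracy of the mean-field noise attenuation level over a fixed horizon $T\ge2$.

Suppose that the number of features and the inverse noise level are polynomial in $m$, and that the population is large enough. If the agents share adaptively chosen population averages, reported with adversarial errors of size at most $\tau\in[e^{-cm},m^{-T-1}]$, then $\exp(\tilde\Theta(m^{T-1}))$ averages are necessary and sufficient in the worst case. If instead a fully informed coordinator broadcasts to them, $\tilde\Theta(m^T)$ bits are necessary and sufficient. Below these budgets the attenuation level can rise from nearly zero to nearly its largest possible value, even when the agents' dynamics are decoupled.

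## 1 Introduction

A robust controller must react to disturbances that it cannot predict. In a large population these disturbances are spread over agents who do not see one another, so some information has to be shared. Population averages are the usual choice, since they can be collected without addressing individuals.

Zaman, Laurière, Koppel and Başar (2024) study this problem in the Linear-Quadratic (LQ) setting. They compute viable noise attenuation levels from a zero-sum mean-field type game. They then transfer these levels to $N$ agents, each of whom observes its own state and the $m$ coordinates of the mean. They leave the extension beyond LQ open. For such an extension one must first know whether the information structure survives: *can nonlinear agents attain the mean-field attenuation level by sharing a moderate number of averages?*

We show that in general they cannot, and we determine how many averages are required. For the class of systems defined in Section 2, at fixed horizon and accuracy, the worst-case requirements are as follows. Tildes hide powers of $\log m$, and Corollary 3 gives the parameter ranges.

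| Setting | Shared information, besides the common noise |
|---|---|
| No adversarial disturbance | none |
| Robust control, broadcast by a fully informed coordinator | $\tilde\Theta(m^T)$ bits |
| Robust control, averages with small adversarial errors | $\exp(\tilde\Theta(m^{T-1}))$ averages |

The last line holds although the agents may choose any bounded statistics, adaptively. It persists when the errors are exponentially small in $m$, provided that the population is correspondingly large. The adversary can write a pattern into the population that almost no average detects, and later convert that pattern into cost.

Section 2 formulates the $N$-agent problem and the two information structures. Section 3 defines the mean-field benchmark. Section 4 constructs one controller that meets both upper bounds, once $N\ge\tilde O(m^T)$ (Theorem 1). Section 5 gives the matching lower bounds (Theorem 2). The proofs are in the Supplementary Materials.

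**Literature Review:** The game formulation of disturbance attenuation is classical (Başar and Bernhard, 2008). Outside the LQ setting, *mean-field sharing* usually means that agents observe the entire empirical distribution (Arabneydi and Mahajan, 2014; Sanjari et al., 2024). Under this structure, Guan et al. (2024) obtain near-optimal strategies for finite-state zero-sum team games.

Without an adversary, local policies can already be near-optimal (Mondal et al., 2022), and sampling individual agents is another option (Anand et al., 2024). Makkar et al. (2026) show by a two-step example that the current aggregate need not determine action values. We know of no earlier matching bounds on the averages or bits needed for robust control of nonlinear populations.

Finite-population estimates with common noise are given by Motte and Pham (2022), by Laurière and Talbi (2026) and, for uncertain common noise, by Laurière et al. (2025). They allow general Wasserstein-Lipschitz interactions, and their bounds require $N$ exponential in $m$. For our feature-based interactions, a polynomial population suffices at each fixed horizon.

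Our proofs adapt several known ideas.

- The controller follows a simulated system, as in the control with a guide of Krasovskii and Subbotin (1988).
- The simulation is fitted by multiplicative weights, as in Trevisan et al. (2009) and Hardt et al. (2012). Shared randomness stabilizes its choices, as in Impagliazzo et al. (2022).
- Averages with bounded errors are the statistical queries of Kearns (1998). Our argument for $T=2$ is a version of his parity lower bound.
- Lemma 5 adapts the moment method of Ben-Eliezer et al. (2012).
- The dynamics of the hard instance are modeled on the sum-check protocol of Lund et al. (1992).

## 2 Formulation

Agent $i\in[N]$ has state $x^i_t\in\mathbb R^m$ and control $u^i_t$ in a Borel set $U\subseteq\mathbb R^p$. For $0\le t<T$,
$$
x^i_{t+1}=f_t(x^i_t,u^i_t,z_t)+w^i_t+\omega^i_t+\bar\omega_t,\qquad z_t=\frac1N\sum_{i=1}^N\phi_t(x^i_t)\in[0,1]^k .
$$
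The aggregate $z_T$ is defined in the same way. Here $w^i_t$ is the non-stochastic disturbance. The initial states $x^i_0\sim\mu_0$, the individual noises $\omega^i_t\sim\mathcal N(0,\Sigma)$ and the common noises $\bar\omega_t\sim\mathcal N(0,\bar\Sigma)$ are independent.

The performance index and the noise index are
$$
J_N=\frac1N\sum_i\mathbb E\Big[\sum_{t<T}c_t(x^i_t,u^i_t,z_t)+c_T(x^i_T,z_T)\Big],
$$
$$
\varpi_N=\frac1N\sum_i\mathbb E\sum_{t<T}\big(|w^i_t|^2+|\omega^i_t|^2+|\bar\omega_t|^2\big).
$$
We rescale the state so that $T\operatorname{Tr}(\Sigma+\bar\Sigma)=1$. Then $\varpi_N=1+\mathcal E_N$, where $\mathcal E_N$ is the expected energy of $w$ per agent.

**Assumption A.** The maps $f_t,c_t,\phi_t$ are Borel, $c_t\ge0$, and $\sum_{t\le T}\sup c_t\le1$. Moreover $\Sigma\succeq\sigma^2I$ for some $\sigma>0$, and
$$
|f_t(x,u,z)-f_t(x,u,z')|\le L\sigma|z-z'|_\infty,\qquad |c_t(\cdot,z)-c_t(\cdot,z')|\le L|z-z'|_\infty .
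$$

No convexity is assumed. Costs and features are bounded, so the LQ model is not itself a special case.

**Information structures.** Each agent knows its index, its own past states and controls, and a private random seed. The past common noise and all public coins tossed so far are known to everyone. Before choosing controls, the agents may communicate in one of two ways.

- *$K$ averages with tolerance $\tau$.* A query is chosen from the public information. It asks each agent to compute a number in $[0,1]$ from its own information. Everyone is told the average of these numbers, with an error of at most $\tau$ chosen by the adversary. Queries may depend on earlier answers, and at most $K$ are made in total.
- *$B$ broadcast bits.* A coordinator who sees all states sends public messages of prescribed lengths, totaling at most $B$ bits.

A tolerance is needed for the count $K$ to be meaningful, since one exact real average can encode arbitrarily many bits.

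The adversary chooses $(w^i_t)_i$ after seeing the whole past and the current controls, but before the noise of step $t$ is drawn. It may randomize, and it has finite expected energy. A controller **attains the level** $\gamma$ if
$$
J_N\le\gamma^2\varpi_N\quad\text{against every adversary.}\tag{1}
$$
Equivalently, $J_N-\gamma^2\mathcal E_N\le\gamma^2$. Since $J_N\le1$, every controller attains $\gamma=1$.

## 3 Robust Mean-Field Control

In the mean-field game both players observe the whole population law. Write $\langle g,\mu\rangle=\int g\,d\mu$. For $y\sim\lambda$ and $w\sim\kappa(\cdot|y)$, let $\lambda^\kappa$ be the law of $y+w$, and put $e(\lambda,\kappa)=\mathbb E|w|^2$. For $a\in\mathbb R^m$, let $\lambda\oplus a$ be the law of $y+\omega+a$, where $\omega\sim\mathcal N(0,\Sigma)$ is independent of $y$.

For $\gamma>0$, and with $z=\langle\phi_t,\mu\rangle$ at time $t$, the value functions are
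$$
\begin{aligned}
V_T(\mu)&=\langle c_T(\cdot,z),\mu\rangle,\\
W_t(\lambda)&=\sup_\kappa\big\{\mathbb E\,V_{t+1}(\lambda^\kappa\oplus\bar\omega_t)-\gamma^2e(\lambda,\kappa)\big\},\\
V_t(\mu)&=\inf_\pi\big\{\mathbb E\,c_t(x,u,z)+W_t\big(\operatorname{Law}f_t(x,u,z)\big)\big\},
\end{aligned}\tag{2}
$$
where $x\sim\mu$ and $u\sim\pi(\cdot|x)$. These functions take values in $[0,1]$. The value $V(\gamma)=V_0(\mu_0)$ is nonincreasing in $\gamma$.

**Definition (Mean-field attenuation level).** $\gamma_\infty=\inf\{\gamma>0:V(\gamma)\le\gamma^2\}$.

This is the mean-field counterpart of (1). We ask how much the $N$ agents must share to attain $\gamma^2=\gamma_\infty^2+\varepsilon$.

## 4 Distributed Control for Robust Mean-Field Control

The controller maintains a public *shadow* population $\hat\mu_t$ that plays the mean-field game. Real agents use the policy that is nearly optimal for the shadow. After each transition, they fit a mean-field disturbance to the real one. The fit only has to pass certain tests that bound future costs.

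**Parameters.** Fix $\varepsilon\in(0,1)$ and put
$$
\gamma^2=\gamma_\infty^2+\varepsilon,\qquad \delta=\frac{\varepsilon}{10T},\qquad \Lambda=(T+1)(1+L)^{T+1}.
$$
Let $\Lambda_{T+1}=0$ and $\Lambda_t=(1+L)(1+\Lambda_{t+1})$, so that $\Lambda_t\le\Lambda$. Throughout, $C$ denotes absolute constants. Choose a Borel map $Q$ with finite range such that
$$
\Lambda\,\mathbb E\min\{2,|\bar\omega_t-Q\bar\omega_t|/\sigma\}\le\delta.\tag{3}
$$

Suppose that $|h|\le\Lambda$ and that $h$ is $\Lambda/\sigma$-Lipschitz. The supremum
$$
h^\gamma(y)=\sup_w\{h(y+w)-\gamma^2|w|^2\}
$$
is attained in the ball $|w|\le\sqrt{2\Lambda}/\gamma$. Choose a finite net $A$ of this ball such that restricting to $w\in A$ loses at most $\delta$, for all such $h$ and all $y$. Since $\gamma^2\ge\varepsilon$, the volume bound gives $\log|A|\le Cm\log(\Lambda/(\sigma\varepsilon))$. Set
$$
S=\Big\lceil \frac{8\Lambda^2\log|A|}{\delta^2}\Big\rceil,\qquad \alpha=\frac{\sqrt{8\log|A|/S}}{4\Lambda},\qquad n_T=2k,\quad n_t=2k\,n_{t+1}^S .
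$$

**Tests.** For each $t$ and each law $\mu$, we define a random list $\mathcal G_t[\mu]$ of at most $n_t$ functions bounded by $\Lambda_t$. The list has finitely many possible values. Write $\hat z=\langle\phi_t,\mu\rangle$, and start from
$$
\mathcal G_T[\mu]=\{c_T(\cdot,\hat z)\pm L\phi_{T,j}:j\le k\}.
$$

For $t<T$, fix a $\delta$-optimal kernel $\pi_t[\mu]$ in (2), and let $\lambda$ be the resulting law of $f_t(x,u,\hat z)$. Draw independent copies $a_1,\dots,a_S$ of the common noise. Build a random tree of depth $S$ as follows.

- A node reached along edges $h_1,\dots,h_{s-1}$ carries the kernel
$$
\kappa(w|y)\propto\exp\Big(\alpha\sum_{j<s}\big[h_j(y+w)-\gamma^2|w|^2\big]\Big),\qquad w\in A .
$$
- The node draws a fresh copy of $\mathcal G_{t+1}[\lambda^\kappa\oplus Qa_s]$. Each $g$ in this list gives an outgoing edge, labeled $h_g(y)=\mathbb E_\omega\, g(y+\omega+Qa_s)$.
- A leaf reached along $h_1,\dots,h_S$ carries the function $H=(\frac1S\sum_sh_s)^\gamma$.

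By Gaussian smoothing, all $h_g$ and $H$ are bounded by $\Lambda_{t+1}$ and are $\Lambda_{t+1}/\sigma$-Lipschitz. Define
$$
\psi_H(x)=\int\big[c_t(x,u,\hat z)+H(f_t(x,u,\hat z))\big]\,\pi_t[\mu](du|x),
$$
$$
\mathcal G_t[\mu]=\{\psi_H\pm L(1+\Lambda_{t+1})\phi_{t,j}:\ H\text{ a leaf},\ j\le k\}.
$$

**Algorithm 1 (Shadow population control).** Set $\hat\mu_0=\mu_0$. For $t=0,\dots,T-1$:

1. Each agent independently draws $u^i_t\sim\pi_t[\hat\mu_t](\cdot|x^i_t)$.
2. After the transition, it computes $\xi^i=x^i_{t+1}-\bar\omega_t$. Fresh public coins generate the tree for $(t,\hat\mu_t)$.
3. Starting at the root, repeat for $s=1,\dots,S$. Let $\kappa_s$ be the current kernel. For each $g$ in the current list, query
$$
\operatorname{score}_s(g)=\frac1N\sum_ig(\xi^i+a_s)-\langle h_g,\lambda^{\kappa_s}\rangle .
$$
Add independent public Gumbel variables of scale $\delta/\log n_{t+1}$ to the answers, and follow the edge with the largest sum.
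4. Draw a public uniform $s\in[S]$, and set $\hat\mu_{t+1}=\lambda^{\kappa_s}\oplus Q\bar\omega_t$.

In the broadcast version, the coordinator computes the scores and announces only the chosen edges. Only finitely many shadows can occur, so the controller is measurable.

**Theorem 1.** *Let Assumption A hold, let $\varepsilon\in(0,1)$, and put*
$$
R=Cm\Big(\frac{T\Lambda}{\varepsilon}\Big)^2\log\frac{\Lambda}{\sigma\varepsilon},\qquad N_0=C\Big(\frac{T\Lambda}{\varepsilon}\Big)^2R^T\log(2k).
$$
*For every $N\ge N_0$, Algorithm 1 attains $\gamma^2=\gamma_\infty^2+\varepsilon$ using either*

*(a) at most $TR\,(2k)^{R^{T-1}}$ averages with any tolerance $\tau\le1/N_0$, or*

*(b) at most $2TR^T\log_2(2k)$ broadcast bits.*

The budgets depend neither on $N$ nor on the control set. The theorem concerns information only: the controller uses the model, and we make no claim of computational efficiency.

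If the disturbance is absent, one can take $A=\{0\}$. The shadow then ignores all answers, and the same proof brings $J_N$ to at most the nominal mean-field value plus $\varepsilon$ with no communication.

## 5 Limits of Mean-Field Sharing

We now show that both exponents in Theorem 1 are optimal.

**Theorem 2.** *Fix $T\ge2$ and $\varepsilon\in(0,1/3)$. There are $c>0$ and $m_0$, depending only on $T$ and $\varepsilon$, with the following property. For all $m\ge m_0$ and $1\le p\le cm$, there is a system satisfying Assumption A, with $\gamma_\infty^2\le\varepsilon$, for which:*

*(a) If $p=1$, $e^{-cm}\le\tau\le1$ and $N\ge m^{T-1}/\tau^2$, no controller using at most $\exp(cm^{T-1})$ averages with tolerance $\tau$ attains $\gamma^2<1-\varepsilon$.*

*(b) If $N\ge pm^{T-1}$, no controller using at most $cpm^{T-1}$ broadcast bits attains $\gamma^2<1-\varepsilon$.*

*The system has $L=2$, $k=O_{T,\varepsilon}(p)$, a finite control set, a finitely supported initial law and only a terminal cost. Its drift does not depend on $z$. The drift and features are Lipschitz, and their Lipschitz constants and $1/\sigma$ are polynomial in $m$.*

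In the construction, each agent has a label and one of two types. The adversary writes on each agent of type 0 the value of a hidden multilinear form at its label. To keep the cost low, an agent of type 1 must predict the value at its own label. The next $T-1$ disturbances steer all agents of type 0, and all who predicted wrongly, to one common terminal state.

Prediction is easy when the whole population law is known. However, there are $\exp(\Theta(m^{T-1}))$ possible forms, and any single average is sensitive to very few of them.

The disturbance applied to an agent in this attack depends only on that agent's initial state, the past common noise and the adversary's seed. Some lower bound on $N$ in terms of $\tau$ is unavoidable in (a), because averages with $\tau<1/(2N)$ can read individual agents.

**Corollary 3.** *Fix $T\ge2$, $\varepsilon\in(0,1/3)$, $L\ge2$ and a sufficiently large constant $a$. Consider all systems satisfying Assumption A with state dimension $m$ and $k,1/\sigma\le m^a$. Let $m$ be large, $e^{-cm}\le\tau\le m^{-T-1}$ and $N\ge m^T/\tau^2$. Let $K^*$ and $B^*$ be the least budgets with which every such system attains $\gamma^2=\gamma_\infty^2+\varepsilon$. Then*
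$$
m^{T-1}\lesssim\log K^*\lesssim m^{T-1}(\log m)^T,\qquad m^T\lesssim B^*\lesssim m^T(\log m)^{T+1},
$$
*with constants depending only on $T,\varepsilon,L,a$.*

Indeed, in Theorem 1 we have $R=O(m\log m)$ and $N_0\le m^{T+1}$. The lower bounds follow from Theorem 2 with $p=1$ and $p=\lfloor cm\rfloor$, since $2\varepsilon<1-\varepsilon$.

## 6 Conclusion

Sharing a few averages does not suffice for robust control of nonlinear agents, even when the agents interact only through a few averages. At fixed horizon and accuracy, the worst-case requirement is $\exp(\tilde\Theta(m^{T-1}))$ averages with adversarial errors, against $\tilde\Theta(m^T)$ bits from a fully informed coordinator. These lower bounds hold when the model is known, so they also constrain learned policies with the same information structures. The optimal dependence on $\varepsilon$ remains open, as does the identification of nonlinear classes for which polynomially many averages suffice.

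# Supplementary Materials

## Proof of Theorem 1

Write $\|\mu-\nu\|=\sup_{|g|\le1}\langle g,\mu-\nu\rangle$. We use four standard facts.

**(F1)** By Pinsker's inequality, $\|\mathcal N(a,\Sigma)-\mathcal N(a',\Sigma)\|\le\min\{2,|a-a'|/\sigma\}$.

**(F2)** Consider $n$ averages, each of $N$ independent variables in $[-\Lambda,\Lambda]$. By Hoeffding's lemma, the expected maximum of their centered versions is at most $\Lambda\sqrt{2\log n/N}$.

**(F3)** For any $S$ payoff vectors on $A$ with entries in $[-3\Lambda,\Lambda]$, exponential weights with rate $\alpha$ has average regret at most $4\Lambda\sqrt{\log|A|/(2S)}\le\delta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**(F4)** Add independent Gumbel variables of scale $b$ to $n$ scores. The winner has law $p_g\propto e^{\operatorname{score}(g)/b}$, so its expected score is at least the maximum minus $b\log n$. The winning margin is at most $\vartheta$ with probability at most $\vartheta/b$. Indeed, $g$ still wins after its score is lowered by $\vartheta$ with probability at least $p_ge^{-\vartheta/b}$, and we sum over $g$.

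**Lemma 4.** *The recursion (2) is well defined, and $|V_t(\mu)-V_t(\nu)|\le\Lambda_t\|\mu-\nu\|$.*

*Proof.* The case $t=T$ follows from Assumption A. Suppose the claim holds at $t+1$. By (F1), the map $a\mapsto V_{t+1}(\lambda\oplus a)$ is continuous. Hence $F(\lambda)=\mathbb EV_{t+1}(\lambda\oplus\bar\omega_t)$ is defined. It is $\Lambda_{t+1}$-Lipschitz for $\|\cdot\|$. It also changes by at most $\Lambda_{t+1}\varrho/\sigma$ when each point is moved by at most $\varrho$.

Both properties pass to $W_t$. For the first, transfer a kernel from $\lambda$ to $\lambda'$ by keeping it on $\lambda\wedge\lambda'$ and using $w=0$ on the remainder. This does not increase the energy. For the second, keep each disturbance attached to the point being moved.

Finally, use the same control kernel for $\mu$ and $\nu$. Changing the law with $z$ fixed costs at most $(1+\Lambda_{t+1})\|\mu-\nu\|$. Changing $z$ costs at most $L$ times this bound. ∎

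We choose the constants in Theorem 1 so that $S+1\le R$ and
$$
\log n_t\le R^{T-t}\log(2k),\qquad N_0\ge20\Lambda^2\delta^{-2}\log n_0 .\tag{4}
$$
The algorithm makes $TS$ choices, each among at most $n_1$ edges. This gives both communication budgets.

Let $\nu_t$ be the empirical law of the real states. Define
$$
\Phi_t=V_t(\hat\mu_t)+\mathbb E_{\mathcal G}\max_{g\in\mathcal G_t[\hat\mu_t]}\langle g,\nu_t-\hat\mu_t\rangle,
$$
where $\mathbb E_{\mathcal G}$ averages over a fresh list only. This quantity lies in $[-2\Lambda,1+2\Lambda]$. We show that, against any adversary,
$$
\mathbb E\Big[\frac1N\sum_i\big(c_t(x^i_t,u^i_t,z_t)-\gamma^2|w^i_t|^2\big)+\Phi_{t+1}\Big]\le\mathbb E\Phi_t+9\delta.\tag{5}
$$
In Steps 1–3, condition on the history through the choice of $w^i=w^i_t$. Write $y^i=f_t(x^i_t,u^i_t,z_t)$, so that $\xi^i=y^i+w^i+\omega^i_t$.

*Step 1: Removing the reporting errors.* Call the path obtained with exact scores the *ideal path*. Rescaling a test to $[0,1]$ shows that each score is reported within $2\Lambda\tau$. The actual path can therefore leave the ideal one only at a node where the ideal winning margin is at most $4\Lambda\tau$.

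By (F4), this has probability at most $4\Lambda\tau S\log n_{t+1}/\delta$, however the errors are chosen. Replacing the actual path by the ideal one changes $\mathbb E\Phi_{t+1}$ by at most
$$
20\Lambda^2\tau\log n_0/\delta\le\delta .
$$
From now on we use the ideal path. It is a function of $(\xi^i)_i$ and the fresh coins, and these are jointly independent of $\bar\omega_t$.

*Step 2: Comparing with the scores.* Fix $s$, and take $\hat\mu_{t+1}=\lambda^{\kappa_s}\oplus Q\bar\omega_t$. Independence, Lemma 4 and (3) give
$$
\mathbb EV_{t+1}(\hat\mu_{t+1})\le W_t(\lambda)+\gamma^2\,\mathbb E\,e(\lambda,\kappa_s)+\delta.\tag{6}
$$
Given $(\xi^i)_i$ and $\kappa_s$, the pair formed by $a_s$ and the list at the $s$th node has the same law as the pair formed by $\bar\omega_t$ and a fresh list $\mathcal G_{t+1}[\hat\mu_{t+1}]$. The second term of $\Phi_{t+1}$ therefore has expectation $\mathbb E\max_g\operatorname{score}_s(g)$.

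Let $h_s$ be the selected edge. Then
$$
\mathbb E\max_g\operatorname{score}_s(g)\le\mathbb E\Big[\frac1N\sum_ih_s(y^i+w^i)-\langle h_s,\lambda^{\kappa_s}\rangle\Big]+3\delta.\tag{7}
$$
The three losses arise as follows.

- Passing from the maximum to the selected score costs $\delta$, by (F4).
- The tree is independent of $(\omega^i_t)_i$ and has at most $2n_{t+1}^S\le n_t$ edges. By (F2) and (4), integrating out the individual noises costs $\delta$, uniformly over the edges.
- Replacing $a_s$ by $Qa_s$ then costs $\delta$, by (F1) and (3).

*Step 3: Using the regret bound.* Let $H$ be the leaf reached. By its definition,
$$
\frac1S\sum_sh_s(y^i+w^i)-\gamma^2|w^i|^2\le H(y^i).
$$
Apply (F3) at each $y$, use the choice of $A$, and integrate against $\lambda$. This gives
$$
\frac1S\sum_s\big[\langle h_s,\lambda^{\kappa_s}\rangle-\gamma^2e(\lambda,\kappa_s)\big]\ge\langle H,\lambda\rangle-2\delta .
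$$
Average (6) and (7) over $s$, and include the loss from Step 1. For the actual algorithm we obtain
$$
\mathbb E\Phi_{t+1}-\frac{\gamma^2}N\sum_i|w^i|^2\le W_t(\lambda)+\mathbb E_{\rm tree}\max_{H}\Big[\frac1N\sum_iH(y^i)-\langle H,\lambda\rangle\Big]+7\delta.\tag{8}
$$

*Step 4: The controls.* Add the running cost to (8), and condition only on the history before the controls are drawn. Replacing $z_t$ by $\hat z$ in $c_t+H\circ f_t$ costs at most $L(1+\Lambda_{t+1})|z_t-\hat z|_\infty$.

The controls are independent of one another and of the tree. By (F2), replacing their empirical contribution by $\langle\psi_H,\nu_t\rangle$ costs at most $\delta$. The choice of $\pi_t[\hat\mu_t]$ gives, for every leaf,
$$
W_t(\lambda)-\langle H,\lambda\rangle\le V_t(\hat\mu_t)-\langle\psi_H,\hat\mu_t\rangle+\delta .
$$
Since $|z_t-\hat z|_\infty=\max_{j,\pm}\langle\pm\phi_{t,j},\nu_t-\hat\mu_t\rangle$, the resulting bound is $\Phi_t+9\delta$. This proves (5).

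*Step 5: Summation.* The real terminal cost is at most $\Phi_T$. By (F2), $\mathbb E\Phi_0\le V(\gamma)+\delta$. Summing (5) yields
$$
J_N-\gamma^2\mathcal E_N\le V(\gamma)+\varepsilon .
$$
For every $\gamma'\in(\gamma_\infty,\gamma)$ we have $V(\gamma)\le V(\gamma')\le\gamma'^2$. Thus $V(\gamma)\le\gamma_\infty^2$, and (1) follows. ∎

## Proof of Theorem 2

We first show that a fixed average rarely detects a random multilinear form. We then construct the system, bound its mean-field level, and attack its distributed controllers.

### Random multilinear forms

**Lemma 5.** *Let $q$ be prime, let $r\ge1$, and let $D$ be a uniformly random $r$-linear form on $(\mathbb F_q^d)^r$. Let $\ell\in(\mathbb F_q^d)^r$ and $v\in\mathbb F_q$ be uniform and independent. For every function $g(\ell,v)\in[0,1]$ and every $\vartheta>0$,*
$$
\mathbb P_D\big(|\mathbb E_\ell\, g(\ell,D(\ell))-\mathbb E_{\ell,v}\,g(\ell,v)|>\vartheta\big)\le\big(r\,q^{2-d/2}\vartheta^{-2}\big)^n,\qquad n=\lceil(d/2)^{r-1}\rceil .
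$$

*Proof.* We first claim that a subspace $Y\subseteq(\mathbb F_q^d)^{\otimes a}$ with $\dim Y<(d/2)^a$ satisfies
$$
\mathbb P(\ell_1\otimes\dots\otimes\ell_a\in Y)\le a\,q^{-d/2}.\tag{9}
$$
For $a=0$, the empty product is $1$ and $Y=\{0\}$, so the claim holds. For $a\ge1$, call $x$ *bad* if $Y_x=\{y:x\otimes y\in Y\}$ has dimension at least $(d/2)^{a-1}$. For linearly independent bad vectors $x$, the spaces $x\otimes Y_x$ form a direct sum inside $Y$. The bad vectors therefore span a space of dimension less than $d/2$. So $\ell_1$ is bad with probability at most $q^{-d/2}$. If it is not bad, apply induction to $Y_{\ell_1}$.

Put $\bar g(\ell,v)=g(\ell,v)-\mathbb E_{v'}g(\ell,v')$ and $X=\mathbb E_\ell\,\bar g(\ell,D(\ell))$. For independent labels $\ell^1,\dots,\ell^{2n}$,
$$
\mathbb EX^{2n}=\mathbb E\prod_{i=1}^{2n}\bar g(\ell^i,D(\ell^i)).
$$
Let $e_i=\ell^i_1\otimes\dots\otimes\ell^i_r$. If some $e_i$ lies outside the span of the others, then $D(\ell^i)$ is uniform and independent of the other values. The product then has mean zero.

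Otherwise every index occurs in some linear relation among the $e_i$. A uniformly random relation then has each coefficient nonzero with probability $1-1/q\ge1/2$. So some relation has at least $n$ nonzero coefficients. It suffices to bound the probability that such a relation exists.

Fix its coefficients, in one of at most $q^{2n}$ ways, and fix $n$ indices in its support. Write $e_i=\ell^i_1\otimes y_i$, and let $\varrho$ be the rank of the $y_i$ at these indices. Choose $\varrho$ linearly independent ones. Given all the $y_i$ and the other first factors, the relation determines the corresponding $\varrho$ vectors $\ell^i_1$. Hence it holds with conditional probability at most $q^{-d\varrho}$.

Reveal the $n$ tensors $y_i$ one at a time. The current span always has dimension at most $n-1<(d/2)^{r-1}$. By (9),
$$
\mathbb Eq^{-d\varrho}\le\big(q^{-d}+(r-1)q^{-d/2}\big)^n\le(rq^{-d/2})^n .
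$$
Thus $\mathbb EX^{2n}\le(rq^{2-d/2})^n$, and Markov's inequality finishes the proof. ∎

Set
$$
r=T-1,\qquad \eta=\frac{\varepsilon}{10T},\qquad d=\Big\lfloor\frac{m-7}{2T+2}\Big\rfloor,
$$
and choose a prime $q\in[1/\eta,2/\eta]$. Taking $c$ small ensures that $p\le d$ and $e^{-cm}\ge q^{-d/8}$. For large $m$ and every $\vartheta\ge q^{-d/8}/2$, the bound in Lemma 5 is at most
$$
P_0:=q^{-dn/8}\le\exp(-c_1m^{T-1}),\qquad c_1=c_1(T)>0.\tag{10}
$$

### The system

**Logical dynamics.** A logical state is
$$
s=(\theta,\ell,a,j,v)\in\{0,1\}\times(\mathbb F_q^d)^r\times\mathbb F_q^p\times(\mathbb Z/p\mathbb Z)\times\mathbb F_q .
$$
The coordinates of $a$ are indexed by $\mathbb Z/p\mathbb Z$. Initially the type $\theta$ and the label $\ell$ are uniform and independent, and the other entries are zero. The control set is $U=\{0,\dots,q-1\}^p$, identified with $\mathbb F_q^p$.

The update $S_t$ reads an index $b_0$, a table $b\in\mathbb F_q^d$, a challenge $\zeta\in\mathbb F_q^d$ and the control. Entries not mentioned below are unchanged.

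- $S_0$ is the identity.
- $S_1$ sets $a$ to the first $p$ entries of $b$ if $\theta=0$, and to $u$ if $\theta=1$.
- $S_{i+1}$, for $1\le i\le r$, first determines a target $v^*$ as described next, and then sets
$$
b^*=b+(v^*-b\cdot\ell_i)\,\ell_i^\dagger,\qquad v\leftarrow b^*\cdot\zeta .
$$

Here $\ell_i^\dagger$ is a fixed function of $\ell_i$ satisfying $\ell_i^\dagger\cdot\ell_i=1$, with $0^\dagger=0$. Thus $b^*\cdot\ell_i=v^*$ whenever $\ell_i\ne0$.

For $i\ge2$, the target is the current value $v$. For $i=1$, we set $j=b_0$ and
$$
v^*=\begin{cases}a_j&\text{if }\theta=0,\\ b\cdot\ell_1&\text{if }\theta=1\text{ and }b\cdot\ell_1\ne a_j,\\ a_j+1&\text{otherwise.}\end{cases}
$$
So an agent of type 0 must start from the value $a_j$, and an agent of type 1 cannot.

**Embedding in $\mathbb R^m$.** We use $2(Td+3)$ *memory* coordinates, $d+1$ *table* coordinates for $(b_0,b)$, and $d$ *challenge* coordinates. Any remaining coordinates are unused.

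Let $\Delta^2=2/\eta$ and $P=\max\{p,q,4\}$. A logical state has at most $Td+3$ digits. Encode each digit $e$ by the planar point of radius $\Delta P$ and angle $2\pi e/P$, and call the resulting memory vector $E(s)$. For $s'\ne s$, the distance from $E(s')$ to the segment $[0,E(s)]$ is at least $\Delta P\sin(2\pi/P)\ge4\Delta$.

The common noise has independent $\mathcal N(0,\bar\sigma^2)$ entries on the challenge coordinates and vanishes elsewhere. Put
$$
\rho=\frac\eta{8d},\qquad h=\frac{\eta\bar\sigma}{2dq},\qquad \sigma^2=\frac{\eta\rho^2h^2}m,\qquad \Sigma=\sigma^2I,
$$
and choose $\bar\sigma$ so that $T(m\sigma^2+d\bar\sigma^2)=1$.

Table and challenge coordinates are decoded by dividing by $h$, rounding, and reducing modulo $q$ (modulo $p$ for $b_0$). Write $S_t(s,x,u)$ for the update with inputs decoded from $x$. We use two cutoffs.

- $\chi(x)=\min\{1,\varrho(x)/\rho\}$, where $\varrho(x)$ is the least distance from a table or challenge coordinate of $x/h$ to $\mathbb Z+\frac12$.
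- $\chi_s(x)$ is $2-|x^{\rm mem}-E(s)|/\Delta$, clipped to $[0,1]$. At most one $\chi_s(x)$ is nonzero.

The drift is
$$
f_t(x,u)=\chi(x)\sum_s\chi_s(x)\,E(S_t(s,x,u))
$$
on the memory coordinates, and zero elsewhere. The $k=pq$ terminal features and the terminal cost are
$$
\phi_{T,(j,v)}(x)=\chi(x)\sum_s\chi_s(x)\,\mathbf 1\{S_T(s,x)\text{ ends in }(j,v)\},\qquad c_T(z)=(2|z|_\infty-1)_+ .
$$
All earlier features and costs vanish. The initial state is $E(s)$ in memory and zero elsewhere.

The cutoff $\chi$ vanishes wherever the decoding jumps. Hence $f_t$ and $\phi_T$ are Lipschitz, with constants polynomial in $m$. The other structural claims of the theorem follow directly from the definitions.

We also need an estimate for periodic sets. A unimodal density $\varphi$ satisfies $\sum_n\varphi(y+n\Pi)\le1/\Pi+\max\varphi$. Let $Y$ be a challenge coordinate of $\bar\omega_t/h$, whose density is at most $1/q$. For every $\Pi$-periodic Borel set $Z$, it follows that
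$$
\mathbb P(Y\in Z)\le\operatorname{Leb}(Z\cap[0,\Pi))\,(1/\Pi+1/q).\tag{11}
$$

### The mean-field level is small

Say that $x$ is *compatible* with $s$ if its memory is within $\Delta$ of the segment $[0,E(s)]$. Then $\chi_{s'}(x)=0$ for all $s'\ne s$. In particular, $f_t(x,u)$ lies on the segment $[0,E(S_t(s,x,u))]$.

Call an ordered pair of logical states *$t$-opposed* if:

- their types are $0$ and $1$, and they have the same label, with every $\ell_i\ne0$;
- when $t=1$, they have the same vector $a$;
- when $t\ge2$, they have different pairs $(j,v)$.

Let $u(x)$ consist of the first $p$ entries of the table $b$ decoded from $x$. Let $\mathcal C_t$ be the set of pairs $(x,x')$ that are compatible with some $(s,s')$ for which $S_t(s,x,u(x))$ and $S_t(s',x',u(x))$ are $t$-opposed.

**Lemma 6.** *Let $\gamma^2\ge\eta$. If $\Gamma$ is a law on pairs whose two marginals average to $\mu$, then*
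$$
V_t(\mu)\le1-\Gamma(\mathcal C_t)+3(T-t)\eta .
$$

*Proof.* For a pair in $\mathcal C_T$, the two feature vectors have disjoint supports. Hence $|z|_\infty\le1-\Gamma(\mathcal C_T)/2$, which proves the case $t=T$.

For $t<T$, draw $(x,x')\sim\Gamma$ and give both members the control $u(x)$. The average of the two resulting state-control laws defines a kernel $\pi$ that is admissible in (2). Fix any disturbance kernel, with energy $e$. Apply it to both members, with independent individual noises and the same common noise. Given the common noise, the marginals of the new pair average to the next population law.

By Markov's inequality, the probability that $|w+\omega|>\Delta$ for either member is at most
$$
2(e+1)/\Delta^2=\eta(e+1).
$$
Suppose that this does not happen and that $(x,x')\in\mathcal C_t$. The new states are then compatible with a $t$-opposed pair. If $t=0$, the new pair belongs to $\mathcal C_1$, because the control $u(\cdot)$ copies the vector of the type 0 member.

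Let $t\ge1$, and condition on everything except $\bar\omega_t$. If the two indices $j$ differ after the next update, the new pair belongs to $\mathcal C_{t+1}$. Otherwise the two targets $v^*$ differ. The corrected tables $b^*$ must then differ in some coordinate.

Condition also on all other coordinates of the common noise, and let $Y$ be the remaining coordinate of $\bar\omega_t/h$. Increasing $Y$ by one increases that coordinate of both decoded challenges by one, whatever offsets the adversary has added. It therefore changes the difference of the two new values by a fixed nonzero element of $\mathbb F_q$. The set of $Y$ for which the values coincide is thus $q$-periodic, with measure one per period. By (11), it has probability at most $2/q\le2\eta$.

The new pair therefore belongs to $\mathcal C_{t+1}$ with probability at least $\Gamma(\mathcal C_t)-3\eta-\eta e$. Apply the induction hypothesis conditionally on the common noise, subtract $\gamma^2e\ge\eta e$, and take the supremum over disturbance kernels. ∎

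At time zero, pair the two types having the same label. Then $\Gamma(\mathcal C_0)\ge1-rq^{-d}\ge1-T\eta$. Lemma 6 gives $V(\gamma)\le4T\eta$ whenever $\gamma^2\ge\eta$. Hence
$$
\gamma_\infty^2\le4T\eta\le\varepsilon .
$$

### The attack

The adversary draws independent uniform $r$-linear forms $D_j$, for $j\in\mathbb Z/p\mathbb Z$. To *write* a symbol means to add $h$ times its least nonnegative representative to the relevant table coordinate.

At time $0$, it writes $(D_j(\ell))_j$ on each agent of type 0, and nothing on agents of type 1. After the controls of time $1$, it draws a uniform index $j^*$. At each time $t=1,\dots,r$, it writes on every agent the index $j^*$ and the coefficient table of the linear form
$$
x\mapsto D_{j^*}(\zeta_1,\dots,\zeta_{t-1},x,\ell_{t+1},\dots,\ell_r),
$$
where $\zeta_i$ is the challenge decoded from $\bar\omega_i$. The total energy is at most $Th^2(dq^2+p^2)\le\eta$.

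Call agent $i$ *regular* if, at every step, $|\omega^i_t|\le\rho h$ and every challenge coordinate of $\bar\omega_t/h$ is at distance at least $2\rho$ from $\mathbb Z+\frac12$. By (11) and Markov's inequality, an agent is irregular with probability at most
$$
T\big(8d\rho+m\sigma^2/(\rho h)^2\big)=2T\eta .
$$
A regular agent has both relevant cutoffs equal to one at every step. It follows the logical dynamics with exactly the written tables and the challenges $\zeta_t$.

Such an agent ends in the common pair $(j^*,D_{j^*}(\zeta_1,\dots,\zeta_r))$, unless it has type 1 and $u^i_{1,j^*}=D_{j^*}(\ell^i)$. Indeed, in every other case each table already meets its target, so it is never corrected. Define the fraction of correct predictions by
$$
\mathsf H=\frac1{Np}\sum_{i,j}\mathbf 1\{\theta^i=1,\ u^i_{1,j}=D_j(\ell^i)\}.
$$
Then
$$
J_N\ge2\,\mathbb E|z_T|_\infty-1\ge1-4T\eta-2\,\mathbb E\mathsf H .
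$$
We show below that $\mathbb P(\mathsf H>4\eta)\le\eta$ in both cases of the theorem. This gives $\mathbb E\mathsf H\le5\eta$, so every attained level satisfies
$$
\gamma^2\ge\frac{J_N}{1+\eta}\ge1-(4T+11)\eta\ge1-\varepsilon .
$$

**A fixed transcript.** Condition on the public coins and on $\bar\omega_0$. Fix a transcript of all communication before the controls of time $1$, and evaluate each agent's policy on this transcript. The control of an agent of type 1 is then a fixed function of its initial state, its noise $\omega^i_0$ and its seed. These data are independent across agents and independent of the forms.

Put
$$
g_j(\ell,v)=\frac1N\sum_i\mathbb P(\theta^i=1,\ u^i_{1,j}=v\mid\ell^i=\ell).
$$
Its mean over uniform $v$ is at most $1/q\le\eta$. Given the forms, the mean of $\mathsf H$ is $p^{-1}\sum_j\mathbb E_\ell\, g_j(\ell,D_j(\ell))$.

By (10), each term of this sum exceeds $2\eta$ with probability at most $P_0$, independently over $j$. More than $\eta p$ terms do so with probability at most $2^pP_0^{\eta p}$. Outside this event, the conditional mean of $\mathsf H$ is at most $3\eta$. Hoeffding's inequality now gives, for the fixed transcript,
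$$
\mathbb P(\mathsf H>4\eta)\le P_1:=2^pP_0^{\eta p}+e^{-2N\eta^2}.\tag{12}
$$

**Proof of (b).** There are at most $2^B$ transcripts. However the coordinator chooses among them, $\mathbb P(\mathsf H>4\eta)\le2^BP_1$. By (10), this is at most $\eta$ when $B\le cpm^{T-1}$ and $N\ge pm^{T-1}$, for small $c$ and large $m$.

**Proof of (a).** Here there is a single form $D$. Define the *null answer* to a query as its expected average, with the public information held fixed, when each value written at time $0$ is replaced by an independent uniform element of $\mathbb F_q$. The adversary reports the null answer whenever it is within $\tau$ of the true average. Otherwise it reports the true average.

Condition again on the public coins and on $\bar\omega_0$. Giving null answers throughout determines one transcript and at most $K$ queries before the controls of time $1$. Neither depends on $D$ or on the agents' private data.

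Consider one of these queries, evaluated along the null transcript. Given $D$, its average consists of $N$ independent terms in $[0,1]$. Its conditional mean has the form $\mathbb E_\ell\, g(\ell,D(\ell))$ for a fixed function $g$ with values in $[0,1]$, and its null answer is $\mathbb E_{\ell,v}\,g(\ell,v)$. Apply (10) with $\vartheta=\tau/2$, together with Hoeffding's inequality. The average differs from the null answer by more than $\tau$ with probability at most $P_0+2e^{-N\tau^2/2}$.

If this happens for none of these queries, induction over the queries shows that the actual transcript is the null transcript. By (12),
$$
\mathbb P(\mathsf H>4\eta)\le K\big(P_0+2e^{-N\tau^2/2}\big)+P_1 .
$$
For $K\le\exp(cm^{T-1})$ and $N\ge m^{T-1}/\tau^2$, this is at most $\eta$ when $c$ is small and $m$ is large. ∎
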